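# Memoryless Step Sizes for SGD on Separable Logistic Regression: A Sharp Speed Limit and Exponential Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) converges quickly on separable logistic regression when its step size is the inverse of the sampled loss. Known guarantees cap this step size, using either the target accuracy or a schedule tuned to the dataset. We ask what a *memoryless* rule can achieve: one fixed rule that sees the current sampled loss and nothing else. We give an explicit deterministic rule whose last iterate has loss $\exp(-t\,e^{-O(\sqrt{\ln t})})$ on every separable dataset, and we determine its exact rate and limiting direction. We then prove that this rate is optimal among all rules whose updates do not grow as an example becomes better fitted. The sharp constant in front of $\sqrt{\ln t}$ is $\sqrt{8\ln K}$, where $K$ is an explicit measure of the imbalance of the data. Finally, we construct a single randomized, non-monotone memoryless rule that breaks this limit and attains loss $e^{-\Omega(t)}$ on every separable dataset.

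## 1 Introduction

The speed of a gradient method depends on how well its step size follows the curvature of the objective. Logistic regression is a basic example. For data $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, the objective is

$$
\mathcal L(\mathbf w)=\frac1n\sum_{i=1}^n\mathcal L_i(\mathbf w),\qquad \mathcal L_i(\mathbf w)=\ln\bigl(1+e^{-y_i\mathbf x_i^\top\mathbf w}\bigr).
$$

If the data are separable with margin $\gamma$, the curvature vanishes together with the loss. Gradient descent (GD) can therefore use the step size $1/\mathcal L(\mathbf w_t)$, which gives exponential convergence and needs neither a target accuracy nor an iteration counter.

Kale et al. (2026) carried this idea over to SGD. Their Adaptive SGD samples an index $i_t$ and uses

$$
\eta_t=\min\Bigl\{\frac1\varepsilon,\ \frac1{\mathcal L_{i_t}(\mathbf w_t)}\Bigr\}.
$$

It reaches loss $\varepsilon$ in expected time at most $2n\gamma^{-2}\ln^2(4n/\varepsilon)$. Their Block Adaptive SGD does not need $\varepsilon$. It raises the cap on a schedule computed from $n$, $\gamma$ and a confidence level, and takes time of order $\ln^3(1/\varepsilon)$. Thus the first method consults a target and the second a clock. This suggests the following question.

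*Can the step size of SGD depend on the sampled loss alone, and how fast can SGD then converge?*

Simply removing the cap does not work. Under the step size $1/\mathcal L_{i_t}$, every well-fitted example pulls on the iterate with the same weight, so a majority can outvote a rare example forever. The rule must weaken the pull of the examples that are ahead of the others. However, it never observes the others, and weakening the pull also slows the method down. We determine the exact cost of this trade-off and then show how to avoid it.

**Contributions.**

1. **A nearly exponential memoryless rule (Section 3.2).** A step size of order $s^{-1}e^{-\beta\sqrt{\ln\ln(1/s)}}$ at sampled loss $s$, with any fixed $\beta>0$, gives expected loss $\varepsilon$ after $\ln^{1+o(1)}(1/\varepsilon)$ steps. This improves the exponents $2$ and $3$ above, holds for the last iterate, and uses no problem parameter. We also find the exact rate and the limiting direction on every dataset.

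2. **A matching lower bound (Section 3.3).** For monotone rules, the best possible anytime rate on datasets of imbalance $K>1$ is
$$
\exp\Bigl(-t\,e^{-(1+o(1))\sqrt{8\ln K\,\ln t}}\Bigr).
$$

3. **Exponential convergence without monotonicity (Section 3.4).** There is one randomized memoryless rule under which, on every separable dataset, $\mathcal L(\mathbf w_t)\le e^{-ct}$ almost surely for all large $t$. The constant $c>0$ depends only on $n$ and $\gamma$.

**Organization of the paper:** Section 2 discusses earlier work. Section 3 states the results with proof sketches, Section 4 works through an example, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Related Works

For full-batch GD, step sizes normalized by the loss were analyzed by Nacson et al. (2019a), Ji and Telgarsky (2021), Axiotis and Sviridenko (2023) and Zhang et al. (2025). Large constant steps also accelerate GD (Wu et al., 2024), and their analysis was recently sharpened by Gong and Li (2026) and Wen et al. (2026). In all these methods the full gradient compares the examples with one another.

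For SGD, constant step sizes are analyzed by Nacson et al. (2019b), Wu et al. (2024) and Emmanouilidis et al. (2026). The closest guarantees to ours are those of Kale et al. (2026) and the stochastic line-search analysis of Vaswani and Babanezhad (2025). When $\varepsilon$ is known, the classical perceptron with threshold $\ln(1/\varepsilon)$ reaches loss $\varepsilon$ after $O(\gamma^{-2}\ln(1/\varepsilon))$ updates (Novikoff, 1962; Krauth and Mézard, 1987). Perceptrons with moving thresholds use an update counter or the norm of the iterate (Gentile, 2001). Our question is what remains possible without any such information.

A deterministic memoryless rule is constant-step SGD on a surrogate loss. Ji et al. (2020) study GD for general convex losses that decrease to zero. They show that a limiting direction has margin at least $\gamma^2/(2n)$, and that polynomial tails can produce poor margins. The surrogates that are optimal here are unbounded below, and their limiting direction can have margin zero.

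Our proofs use Novikoff's perceptron argument, a standard potential for GD (see Taylor and Bach, 2019), and nonexpansiveness of SGD steps as in Hardt et al. (2016). The picture behind Section 3.4 is the Brownian ratchet (Peskin et al., 1993). We are not aware of an earlier determination of the optimal rate for memoryless step sizes.

## 3 Memoryless Step-Size Schemes for Logistic Loss

### 3.1 Preliminaries

**Notations.** Vectors are bold and norms are Euclidean. We write $\mathbf z_i=y_i\mathbf x_i$, $\bar{\mathbf z}=\frac1n\sum_i\mathbf z_i$ and $\ell(m)=\ln(1+e^{-m})$.

**Assumption 3.1.** We have $\|\mathbf z_i\|\le1$ for all $i$. There are a unit vector $\mathbf w^\star$ and $\gamma>0$ such that $\langle\mathbf z_i,\mathbf w^\star\rangle\ge\gamma$ for all $i$.

**Memoryless rules.** A *memoryless rule* is a nonnegative measurable function $\eta$. It defines the iteration

$$
\mathbf w_0=\mathbf 0,\qquad \mathbf w_{t+1}=\mathbf w_t-\eta\bigl(\mathcal L_{i_t}(\mathbf w_t),U_t\bigr)\nabla\mathcal L_{i_t}(\mathbf w_t).
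$$

The indices $i_t$ are i.i.d. uniform, and the $U_t$ are i.i.d. random seeds independent of them. A deterministic rule ignores the seed.

Let $m_i(t)=\langle\mathbf w_t,\mathbf z_i\rangle$ be the margin of example $i$, and let $\mu(t)=\min_i m_i(t)$. Since $\ell$ is invertible, choosing $\eta$ is the same as choosing the *push* $\alpha(m,U)=\eta(\ell(m),U)\,|\ell'(m)|$ in

$$
\mathbf w_{t+1}=\mathbf w_t+\alpha\bigl(m_{i_t}(t),U_t\bigr)\,\mathbf z_{i_t}.
$$

We write $g(m)=\mathbb E\,\alpha(m,U)$ for the mean push. The loss tends to zero exactly when $\mu(t)\to\infty$, and

$$
\frac1{2n}e^{-\mu(t)}\le\mathcal L(\mathbf w_t)\le e^{-\mu(t)}\qquad\text{whenever }\mu(t)\ge0.\tag{1}
$$

**Definition 3.2.** A rule is *monotone* if there are constants $m_0,V$ and a nonincreasing function $\bar g\ge0$ such that $\alpha(m,\cdot)\le V$ for $m\ge m_0$, and $g(m)=(1+o(1))\bar g(m)$ as $m\to\infty$.

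Since $|\ell'(m)|/\ell(m)\to1$, a deterministic rule is monotone whenever $s\,\eta(s)$ is nondecreasing near $s=0$. Examples are constant steps, the steps $s^{-p}$ with $p\le1$, and Adaptive SGD. Constant-step SGD on any differentiable, convex, nonincreasing surrogate loss is also covered.

**The imbalance of a dataset.** Let $\mathcal C=\{\mathbf w:\langle\mathbf w,\mathbf z_i\rangle\ge0\text{ for all }i\}$, and let $\mathbf v$ be the projection of $\bar{\mathbf z}$ onto this cone. The optimality conditions characterize $\mathbf v$ by

$$
\mathbf v\in\mathcal C,\qquad \mathbf v=\frac1n\sum_i q_i\mathbf z_i\ \text{ for some }\mathbf q\in[1,\infty)^n,\qquad\langle\mathbf v-\bar{\mathbf z},\mathbf v\rangle=0.\tag{2}
$$

Let $\mathcal Q$ be the set of such weight vectors $\mathbf q$. We have $\|\mathbf v\|\le1$, and an inner product with $\mathbf w^\star$ shows that $\mathbf v\ne\mathbf 0$ and $\sum_iq_i\le n/\gamma$. Hence $\mathcal Q$ is compact. Choose $\mathbf q^\star\in\mathcal Q$ whose increasing rearrangement is lexicographically largest. The *imbalance* is

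$$
K=\max_iq_i^\star\in[1,n/\gamma].
$$

It measures how heavily some examples must be reweighted to move the mean to its projection. In particular, $K=1$ if and only if $\bar{\mathbf z}\in\mathcal C$.

### 3.2 Analysis with a Slowly Decaying Push

For $\beta>0$, define

$$
g_\beta(m)=\begin{cases}1,&m\le1,\\ \exp\bigl(\beta^2-\beta\sqrt{\beta^2+\ln m}\bigr),&m>1,\end{cases}
\qquad
\eta(s)=\frac{g_\beta\bigl(-\ln(e^s-1)\bigr)}{1-e^{-s}}.\tag{3}
$$

This is the deterministic monotone rule with push $g_\beta$. One may fix $\beta=1$ once and for all.

**Theorem 3.3.** *Under Assumption 3.1, SGD with the rule (3) satisfies the following.*

*(i) Put $\kappa=\ln(2n/\gamma)$ and*
$$
B_t=\Bigl(\frac\gamma{2n}\Bigr)^2t\,\exp\Bigl(-\bigl(\beta+\tfrac{2\kappa}\beta\bigr)\sqrt{\ln t}\Bigr).
$$
*For every $t\ge1$ with $B_t\ge4\sqrt t$, we have $\mathcal L(\mathbf w_t)\le e^{-B_t/2}$ with probability at least $1-e^{-B_t^2/(32t)}$, and*
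$$
\mathbb E\,\mathcal L(\mathbf w_t)\le e^{-B_t/2}+(t+1)e^{-B_t^2/(32t)}=\exp\bigl(-t^{1-o(1)}\bigr).
$$

*(ii) Almost surely, $\mathbf w_t/\|\mathbf w_t\|\to\mathbf v/\|\mathbf v\|$ and*
$$
\ln\frac1{\mathcal L(\mathbf w_t)}=t\,\exp\Bigl(-\bigl(\beta+\tfrac{2\ln K}\beta+o(1)\bigr)\sqrt{\ln t}\Bigr).
$$

The proof is in Appendix A.1.

*Proof sketch.* The updates are nonexpansive, so SGD stays within about $\sqrt t$ of the corresponding full-batch iteration. A potential argument shows that the pushes in that iteration, suitably normalized, converge to $\mathbf q^\star$. The term $\beta$ is the price of slowing down every example. The term $2\ln K/\beta$ measures how far the worst example must lag before its push is $K$ times that of the leaders.

The speed has a cost. When $K>1$, the vector $\mathbf v$ lies on the boundary of $\mathcal C$, so the normalized margin tends to zero.

### 3.3 Analysis with General Monotone Rules

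The constant in Theorem 3.3(ii) is smallest at $\beta=\sqrt{2\ln K}$, where it equals $\sqrt{8\ln K}$. To show that this is optimal, take $\omega\in(0,1)$ and unit vectors $\mathbf z,\mathbf z'\in\mathbb R^2$, and let

$$
\mathbf z_1=\dots=\mathbf z_{n-1}=\mathbf z,\qquad\mathbf z_n=\mathbf z',\qquad\langle\mathbf z,\mathbf z'\rangle=-\omega,\qquad\omega(n-1)>1.\tag{4}
$$

This dataset has margin $\sqrt{(1-\omega)/2}$. By (2), its only weight vector is $(1,\dots,1,\omega(n-1))$. Thus $K=\omega(n-1)$, and every $K>1$ occurs.

**Theorem 3.4.** *Fix any monotone memoryless rule. It may be randomized, and it may be chosen with knowledge of the dataset.*

*(i) Suppose Assumption 3.1 holds and $\langle\bar{\mathbf z},\mathbf z_i\rangle\le0$ for some $i$. Then almost surely there is no $c>0$ such that $\mathcal L(\mathbf w_t)\le e^{-ct}$ for all large $t$.*

*(ii) On the dataset (4), almost surely, for every $\theta<\sqrt{8\ln K}$,*
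$$
\mathcal L(\mathbf w_t)\ge\exp\bigl(-t\,e^{-\theta\sqrt{\ln t}}\bigr)\quad\text{for infinitely many }t.
$$

The proof is in Appendix A.2.

*Proof sketch.* Suppose the rule achieves the constant $\theta$ and its push decays like $e^{-b\sqrt{\ln m}}$. The rare example advances only if its push is $K$ times that of the majority. This forces $b(\theta-b)\ge2\ln K$, and hence $\theta^2\ge8\ln K$. Defining $b$ by a limit inferior makes the argument valid for every monotone rule.

### 3.4 Analysis with a Ratchet Rule

One might expect the same limit for every memoryless rule, since no such rule can tell whether the sampled example is ahead of the others. This is not the case.

**Theorem 3.5.** *There are a randomized memoryless rule and constants $c(n,\gamma)>0$ with the following property. On every dataset satisfying Assumption 3.1, in any dimension, almost surely*
$$
\mathcal L(\mathbf w_t)\le e^{-c(n,\gamma)\,t}\qquad\text{for all sufficiently large }t.
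$$
*The rule does not depend on the dataset, on $n$, or on $\gamma$.*

The proof is in Appendix A.3.

*Proof sketch.* We place narrow *gates* periodically along the margin axis. An example occasionally receives a large push, called a kick. Kicks are far more likely inside a gate, and more likely still near its lower end. A combinatorial lemma shows that, as long as these priorities are respected, an example that has cleared a gate cannot fall back through it. Between gates all examples are kicked at the same rate, and a lucky sequence of kicks carries all of them past their next gates. This luck is rare, but violations of priority can be made rarer. We superpose such ratchets on widely separated scales. Each one handles more datasets and barely disturbs those already handled.

## 4 A Worked Example

Take the dataset (4) with $n=101$ and $\omega=1/2$, so that $\gamma=1/2$ and $K=50$. The entries below follow from the proofs; we report no numerical experiments.

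| Memoryless rule | Almost sure behaviour of $\ln(1/\mathcal L(\mathbf w_t))$ |
|---|---|
| $\eta(s)=1/s$ | does not tend to infinity (Appendix A.2) |
| rule (3), $\beta=1$ | $t\,e^{-(\theta+o(1))\sqrt{\ln t}}$ with $\theta\approx8.82$ |
| rule (3), $\beta=\sqrt{2\ln 50}$ | the same with $\theta\approx5.59$, optimal among monotone rules |
| ratchet rule | eventually at least $ct$ |

These comparisons are asymptotic. At moderate accuracy the bound of Kale et al. (2026) is better than Theorem 3.3(i), and the constant $c$ produced by our ratchet is extremely small.

## 5 Conclusion and Future Work

The sampled loss alone carries enough information for SGD to converge exponentially on separable logistic regression. Monotone rules come close, but they lose a factor $\exp((1+o(1))\sqrt{8\ln K\ln t})$ in the exponent, and an explicit rule attains this limit.

The ratchet rule uses randomization and unbounded pushes. We do not know whether a deterministic memoryless rule can converge exponentially on every separable dataset. We also leave open whether $1/c(n,\gamma)$ can be made polynomial in $n$ and $1/\gamma$.

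## A Main Proofs

### A.1 Analysis with a Slowly Decaying Push

Write $g=g_\beta$. For $m>1$,

$$
-\frac{m\,g'(m)}{g(m)}=\frac{\beta}{2\sqrt{\beta^2+\ln m}}\le\frac12 .
$$

Hence $g$ is nonincreasing and $\frac12$-Lipschitz, and $\sqrt m\,g(m)$ is nondecreasing on $(0,\infty)$. Also, $g(Mx)/g(M)\to1$ as $M\to\infty$ for each $x>0$.

Define $G(m)=\int_0^mg$ and the concave function $\Psi(\mathbf w)=\frac1n\sum_iG(\langle\mathbf w,\mathbf z_i\rangle)$. The full-batch iteration is

$$
\bar{\mathbf w}_0=\mathbf 0,\qquad\bar{\mathbf w}_{t+1}=\bar{\mathbf w}_t+\mathbf d_t,\qquad\mathbf d_t=\nabla\Psi(\bar{\mathbf w}_t).
$$

Its margins are denoted $\bar m_i(t)$. Lemmas B.1 and B.2 give

$$
\frac{t-1}2\|\mathbf d_t\|^2+\frac{\|\bar{\mathbf w}_t\|^2}{2t}\le\Psi(\bar{\mathbf w}_t),\tag{5}
$$

$$
\mathbb P\bigl(\|\mathbf w_t-\bar{\mathbf w}_t\|\ge\sqrt t+x\bigr)\le e^{-x^2/(2t)}\qquad(x\ge0).\tag{6}
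$$

**Proof of Theorem 3.3.** For $t\ge4$, define $\sigma>0$ by $\ln t=3\sigma+\sigma^2/\beta^2$. Put $a=e^{-\sigma}$ and $M=ta$. Then $g(M)=a$, $\sigma\le\beta\sqrt{\ln t}$, and $\sigma/\sqrt{\ln t}\to\beta$. Inverting $g$ shows that if $g(m)=qa$ with $\ln q<\sigma$, then

$$
\ln m=\ln t-\sigma\Bigl(1+\frac{2\ln q}{\beta^2}\Bigr)-2\ln q+\frac{\ln^2q}{\beta^2}.\tag{7}
$$

*Part (i).* Since $g(m)\le a\sqrt{M/m}$ on $(0,M]$, we have $G(M)\le2Ma$. As $G$ is increasing and concave,

$$
\Psi(\bar{\mathbf w}_t)\le G(\|\bar{\mathbf w}_t\|)\le Ma+a\|\bar{\mathbf w}_t\|.
$$

Insert this in (5) and divide by $Ma$. With $\mathbf y_t=\bar{\mathbf w}_t/M$, we get

$$
\frac{t-1}{2t}\Bigl\|\frac{\mathbf d_t}a\Bigr\|^2+\frac12\|\mathbf y_t\|^2\le1+\|\mathbf y_t\|.
$$

Thus $\|\mathbf y_t\|\le3$ and $\|\mathbf d_t\|\le2a$. Put $q_i(t)=g(\bar m_i(t))/a$, so that $\mathbf d_t/a=\frac1n\sum_iq_i(t)\mathbf z_i$. An inner product with $\mathbf w^\star$ gives $q_i(t)\le2n/\gamma=e^\kappa$.

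From $\sigma\le\beta\sqrt{\ln t}$ we obtain

$$
\ln B_t\le\ln t-\sigma\Bigl(1+\frac{2\kappa}{\beta^2}\Bigr)-2\kappa=2(\sigma-\kappa)+\frac{\sigma(\sigma-2\kappa)}{\beta^2}.
$$

The hypothesis $B_t\ge4\sqrt t$ implies $t\ge4$ and $B_t>1$, so $\sigma>\kappa$. Monotonicity of $g$ and (7) with $q=e^\kappa$ now give $\bar m_i(t)\ge B_t$ for all $i$.

By (6) with $x=B_t/4$, we have $\mu(t)\ge B_t/2$ with the stated probability, and (1) applies. The bound in expectation follows because $\mathcal L(\mathbf w_t)\le\ln2+\|\mathbf w_t\|\le t+1$ always.

*Part (ii).* Let $(\mathbf y,\mathbf q)$ be a limit point of the bounded sequence $(\mathbf y_t,\mathbf q(t))$, and put $\mathbf u=\frac1n\sum_iq_i\mathbf z_i$. We have $\mathbf y_t\in\mathcal C$ for large $t$, so $\mathbf y\in\mathcal C$. Also $q_i(t)\ge g(3M)/g(M)\to1$, so $q_i\ge1$.

The ratio $g(Mx)/a$ tends to $1$ and is bounded by $1+x^{-1/2}$. By dominated convergence, $G(Mx)/(Ma)\to x$ uniformly on $[0,3]$. Dividing (5) by $Ma$ and passing to the limit gives

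$$
\tfrac12\|\mathbf u\|^2+\tfrac12\|\mathbf y\|^2\le\langle\bar{\mathbf z},\mathbf y\rangle\le\langle\mathbf u,\mathbf y\rangle.
$$

Hence $\mathbf u=\mathbf y$ and $\langle\mathbf y-\bar{\mathbf z},\mathbf y\rangle=0$. By (2), $\mathbf y=\mathbf v$ and $\mathbf q\in\mathcal Q$.

We claim that $\mathbf q=\mathbf q^\star$. Otherwise, let $I=\{i:q_i\ne q_i^\star\}$ and $q_{\min}=\min_{i\in I}q_i$. Lexicographic maximality gives $q_i^\star\ge q_{\min}$ for all $i\in I$. Both weight vectors represent $\mathbf v$, so

$$
\sum_{i\in I}(q_i^\star-q_i)\,\bar m_i(t)=0\qquad\text{for all }t.
$$

For large $t$, the terms with $q_i=q_{\min}$ are positive. By (7), $\bar m_j(t)/\bar m_i(t)\to0$ along the subsequence whenever $q_j>q_i$. The positive terms therefore dominate the sum, which is a contradiction.

So $\mathbf y_t\to\mathbf v$ and $\mathbf q(t)\to\mathbf q^\star$, and (7) yields

$$
\ln\min_i\bar m_i(t)=\ln t-\bigl(\beta+\tfrac{2\ln K}\beta+o(1)\bigr)\sqrt{\ln t}.
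$$

By (6) and the Borel–Cantelli lemma, $\|\mathbf w_t-\bar{\mathbf w}_t\|=O(t^{2/3})$ almost surely. Since $M$ and $\min_i\bar m_i(t)$ are both $t^{1-o(1)}$, both conclusions transfer to $\mathbf w_t$, using (1). ∎

### A.2 Analysis with General Monotone Rules

**Proof of Theorem 3.4.** The vectors $\mathbf 1\{m_{i_s}(s)\ge m_0\}(\mathbf w_{s+1}-\mathbf w_s)$ have norm at most $V$. By Azuma's inequality in each coordinate and Borel–Cantelli, their sum over $s<t$ differs from the sum of their conditional means by $O(t^{2/3})$, almost surely.

Fix such a sample path. We may assume $\mu(t)\to\infty$, since otherwise both conclusions hold. For some $t_0$,

$$
\mathbf w_t=\sum_{t_0\le s<t}\frac1n\sum_{i=1}^ng(m_i(s))\,\mathbf z_i+O(t^{2/3}).\tag{8}
$$

*Part (i).* By (8), $\mathbf w_t/t\to\bar g(\infty)\bar{\mathbf z}$. If $\langle\bar{\mathbf z},\mathbf z_i\rangle\le0$ for some $i$, then $\mu(t)=o(t)$, and (1) proves the claim.

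For the rule $\eta(s)=1/s$ we have $\bar g\equiv1$. The same limit then contradicts $\mu(t)\to\infty$ whenever $K>1$, which proves the first entry in Section 4.

*Part (ii).* Suppose that, for some $\theta>0$ and all large $t$,

$$
\mu(t)\ge\lambda_t:=t\,e^{-\theta\sqrt{\ln t}}.
$$

By (1), it suffices to show that $\theta^2\ge8\ln K$.

Write $\mathbf w_t=A_t\mathbf z+A_t'\mathbf z'$, where $A_t$ and $A_t'$ are nonnegative and nondecreasing. Then $m_1(s)\le A_t$ for all $s\le t$. The function $\bar g$ is positive, since otherwise (8) would give $\mathbf w_t=O(t^{2/3})$. Define

$$
\chi(y)=-\ln\bar g(e^{y^2}),\qquad b=\liminf_{y\to\infty}\frac{\chi(y)}y\in[0,\infty].
$$

The function $\chi$ is nondecreasing for large $y$.

*Step 1: the majority is slow.* Let $b'\in[0,b)$, or $b'=0$ if $b=0$. Since $\sqrt{\ln\lambda_s}=\sqrt{\ln s}-\theta/2+o(1)$, for large $s$ we have

$$
g(m_1(s))\le2\bar g(\lambda_s)=O\bigl(e^{-b'\sqrt{\ln s}}\bigr).
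$$

By (8), $A_t=O(te^{-b'\sqrt{\ln t}})$. As $A_t\ge\lambda_t$, this gives $b\le\theta$. It also gives, for every $\epsilon>0$ and all large $t$,

$$
A_t\le t\,e^{-(b-\epsilon)\sqrt{\ln t}}.\tag{9}
$$

*Step 2: the rare example needs a larger push.* Let $r<t$ be the last time with $m_n(r)\le\lambda_t/2$. Then $r\to\infty$ as $t\to\infty$. For $r<s<t$ we have $m_n(s)>\lambda_t/2$ and $m_1(s)\le A_t$. The inner product of (8) with $\mathbf z'$ gives

$$
\frac{\lambda_t}2-V\le m_n(t)-m_n(r+1)\le\frac{t-r-1}n\Bigl[(1+o(1))\bar g(\lambda_t/2)-(K-o(1))\bar g(A_t)\Bigr]+O(t^{2/3}).
$$

Since $\lambda_t/t^{2/3}\to\infty$, the bracket is positive for all large $t$.

*Step 3: the two requirements together.* For large real $y$, apply Step 2 and (9) at $t=\lceil e^{y^2}\rceil$. This gives

$$
\chi\bigl(y-\tfrac b2+\epsilon\bigr)\ge\chi\bigl(y-\tfrac\theta2-\epsilon\bigr)+\ln K-\epsilon.
$$

So $\chi$ eventually gains at least $\ln K-\epsilon$ over every interval of length $(\theta-b)/2+2\epsilon$. It follows that

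$$
b\ge\frac{\ln K-\epsilon}{(\theta-b)/2+2\epsilon}.
$$

Letting $\epsilon\to0$, we conclude that $\theta^2\ge4b(\theta-b)\ge8\ln K$. ∎

### A.3 Analysis with a Ratchet Rule

Let $\mathcal D_k$ be the class of datasets with $n\le k$ that satisfy Assumption 3.1 with $\gamma=1/k$. These classes increase with $k$, and every dataset satisfying the assumption belongs to one of them. In the next three lemmas, fix $k\ge2$ and put

$$
\gamma=\frac1k,\qquad C=\Bigl(\frac4{\gamma^2}\Bigr)^k,\qquad H_p=(3C)^{k+1-p},\qquad D=H_1+3,\qquad Q=C(D+4k+2).
$$

The first two lemmas concern a dataset in $\mathcal D_k$, a sequence of indices $j_0,\dots,j_{N-1}$, and the sums $\mathbf Y_s=\sum_{r<s}\mathbf z_{j_r}$. The first says that the sequence is short if each example is used only within a narrow window of margins.

**Lemma A.1.** *Let $\rho\ge1$. If $\langle\mathbf Y_s-\mathbf Y_r,\mathbf z_{j_s}\rangle\le\rho$ whenever $r<s$ and $j_r=j_s$, then $N<C\rho$.*

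*Proof.* Let $0=T_1<\dots<T_q$ be the times at which a new index first appears, so $q\le k$. Put $T_{q+1}=N$. If $s<T_{p+1}$, then $j_s$ has appeared by time $T_p$, and so $\langle\mathbf Y_s,\mathbf z_{j_s}\rangle\le T_p+\rho$. The perceptron argument gives

$$
\gamma^2T_{p+1}^2\le\|\mathbf Y_{T_{p+1}}\|^2\le T_{p+1}(2T_p+2\rho+1).
$$

Hence $T_{p+1}+\rho\le4(T_p+\rho)/\gamma^2$. Iterating gives $N+\rho\le C\rho$. ∎

The second lemma is the ratchet property. It allows other examples to cross height zero repeatedly.

**Lemma A.2.** *Suppose the real numbers $h_i(s)$, $0\le s\le N$, called heights, satisfy:*

*(a) $|h_i(s)-h_i(r)-\langle\mathbf Y_s-\mathbf Y_r,\mathbf z_i\rangle|\le\gamma^2$ for all $i$ and $r\le s$;*

*(b) for each $s<N$, we have $h_{j_s}(s)\ge0$, and $h_{j_s}(s)\le h_i(s)+1$ for every $i$ with $h_i(s)\ge0$.*

*If $h_i(0)\ge H_1$, then $h_i(s)\ge0$ for all $s$.*

*Proof.* We prove the following claim by downward induction on $p=n,\dots,1$: if a set $S$ of $p$ indices has all heights at least $H_p$ at some time $s_0$, then these heights stay nonnegative afterwards. Let $s_1\ge s_0$ be the first time with $j_{s_1}\notin S$, or $s_1=N$ if there is none.

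We first show by induction on $s\in[s_0,s_1]$ that

$$
\min_{i\in S}h_i(s)\ge H_p-6/\gamma^2\ge0.\tag{10}
$$

Let $r\in[s_0,s]$ be the last time at which this minimum is at least $H_p$. For $r<s'<s$ the minimum lies in $[0,H_p)$. By (b), the index $j=j_{s'}\in S$ then satisfies $h_j(s')\le H_p+1\le h_j(r)+1$. By (a), $\langle\mathbf Y_{s'}-\mathbf Y_r,\mathbf z_j\rangle\le2$. Therefore

$$
\gamma^2(s-r)^2\le\|\mathbf Y_s-\mathbf Y_r\|^2\le5(s-r).
$$

So $s-r\le5/\gamma^2$, and (a) gives (10). This settles the case $s_1=N$, which includes $p=n$.

Now suppose $s_1<N$. Put $H=H_{p+1}\ge3C$ and $L=C(H+1)$. Let $s_2$ be the first time $s\ge s_1$ at which $s=N$, or $s=s_1+L$, or some index outside $S$ has height at least $H$. On $[s_1,s_2]$, all heights in $S$ are at least

$$
3CH-6/\gamma^2-L-1\ge H+1.
$$

Suppose $s_1<s<s_2$ and $j_{s-1}\notin S$. Since $\|\mathbf z_{j_{s-1}}\|^2\ge\gamma^2$, conditions (a) and (b) give $h_{j_{s-1}}(s)\ge0$. This height is also below $H$. By (b), $h_{j_s}(s)<H+1$, so $j_s\notin S$.

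Thus every index used in $[s_1,s_2)$ lies outside $S$ and is used at a height in $[0,H)$. Lemma A.1 with $\rho=H+1$ gives $s_2-s_1<L$. So either $s_2=N$, or at time $s_2$ the set $S$ and one further index all have heights at least $H_{p+1}$. In the latter case the induction hypothesis applies. ∎

**Adding one ratchet.** Say that a rule has *speed $c$* on a class of datasets if for every $\delta>0$ there is an $R$ with the following property. For every dataset in the class and every initial point, with probability at least $1-\delta$,

$$
m_i(t)-m_i(0)\ge ct-R\qquad\text{for all }i\text{ and }t.
$$

Suppose we are given an *old* rule whose pushes are at most $V$, where $V\ge4$. We extend it using four parameters, chosen in this order: an even integer $W$, a number $a\in(0,1)$, a number $F>1$, and an integer $J$.

Write a margin as $m=J(W/2+Wf+h)$ with $f\in\mathbb Z$ and $h\in[0,W)$. We call $f$ its *tier*. The margin is *in a gate* if $h<D$. Distinct gates are at least $(W-D)J$ apart. The *new* rule adds to the old push an independent *kick*, which equals $J$ with probability

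$$
\pi(m)=\frac aJ\,F^{\max\{\lceil D-h\rceil,\,0\}}
$$

and equals $0$ otherwise. We always take $J$ large enough that $\pi\le2^{-k}$ and $J\ge k^2V$.

**Lemma A.3.** *Let $\epsilon\in(0,1)$, and suppose the old rule has speed $c_j\in[\epsilon,1]$ on $\mathcal D_j$ for each $j<k$. The parameters, and an arbitrarily large time $t_k$, can be chosen so that the new rule satisfies the following.*

*(i) For each $j<k$, it has speed $c_j-\epsilon$ on $\mathcal D_j$. Moreover, on $\mathcal D_j$ and from $\mathbf w_0=\mathbf 0$, with probability at least $1-2^{-k}$ we have $\mu(t)\ge(c_j-\epsilon)t$ for all $t\ge t_k$.*

*(ii) From $\mathbf w_0=\mathbf 0$, with probability at least $1-2^{-k}$ no kick occurs in the first $t_k$ steps.*

*(iii) It has positive speed on $\mathcal D_k$.*

*Proof of (i).* Write $c=c_j$, $\tau=\lceil3(Q+1)/\epsilon\rceil$, $T=\tau J$ and $\zeta=\epsilon/(24V)$. Require $W>D+2V\tau$ and $a\tau\le\zeta/2$.

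Divide time into blocks. A block ends after $T$ steps or after its $Q$-th kick, whichever comes first. During a block the iterate travels at most $VT+QJ\le2VT$.

The kicks cut a block into at most $Q$ segments, where each segment includes the step whose kick ends it. Within a segment, the old pushes form an initial piece of a trajectory of the old rule. Hence there is an $R$, independent of $j,W,a,F,J$, for which the following holds with conditional probability at least $1-\zeta/2$: in each segment and for every $s$ up to its length, the first $s$ old pushes raise every margin by at least $cs-R$. Also, with probability at least $1-\zeta/2$, no example is kicked while outside a gate. Call the block *good* if both events hold, and require $J\ge V+QR$.

Consider two kicks of the same example in a good block. They occur in the same gate, because $2VT<(W-D)J$. Between the beginnings of these two steps, the margin of this example therefore grows by at most $DJ$. The old pushes contribute at least $-V-QR\ge-J$ to that growth. Lemma A.1 with $\rho=D+1$ shows that the block has fewer than $Q$ kicks. So it lasts $T$ steps, and every margin gains at least

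$$
cT-QR-QJ\ge(c-\epsilon/3)T.
$$

For a fixed example, let $\Delta$ be its gain over a block, divided by $T$, minus $c-\epsilon$. Then $|\Delta|\le3V$, and the conditional mean of $\Delta$ is at least $2\epsilon/3-4V\zeta=\epsilon/2$. At least $t/T-1$ blocks are complete at time $t$. By Lemma B.3 and a union bound, with probability at least $1-ke^{-\epsilon x/(18V^2)}$,

$$
m_i(t)-m_i(0)\ge(c-3\epsilon/4)\,t-(x+3V)T\qquad\text{for all }i,t.
$$

This proves the claim about speed. Now choose $x$ so that the failure probability is at most $2^{-k}$, and set $\tau'=\lceil4(x+3V)\tau/\epsilon\rceil$ and $t_k=\tau'J$. The second claim follows. Note that $\tau'$ does not depend on $W,a,F,J$.

*Proof of (ii).* Require $W/2>D+V\tau'$ and $a\tau'\le2^{-k}$. All margins start at $h=W/2$, so without a kick none of them can reach a gate in $t_k$ steps. The probability of a kick in this period is therefore at most $t_ka/J\le2^{-k}$.

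*Proof of (iii).* Require also $W\ge16k^2Q$, and now fix $W$ and $a$. Put $N=4k^2W$ and $A=\lfloor\gamma^2J/V\rfloor$.

Call a state *calm* if no example is in a gate, and *alert* otherwise. A step is calm or alert according to the state from which it starts. Divide time into rounds. A round *fails*, and ends immediately, if either of the following happens:

- an example is kicked while another example has a larger value of $\pi$;
- the round completes its $A$-th alert step.

Otherwise, the round ends at the first calm state by which it has made at least $J$ steps or at least $N$ kicks. In every round, the old pushes at alert steps have total length at most $\gamma^2J$.

*Step 1: rounds are short.* Consider a run of consecutive alert steps within a round. Apart from a kick that causes failure, all of its kicks occur in gates. Over the first $Q$ such kicks the iterate travels at most $(Q+1)J<(W-D)J$, so each example uses a single gate. Lemma A.1 with $\rho=D+1$ shows that there are fewer than $Q$ such kicks.

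Consequently a round has at most $N+Q$ kicks and at most $J+A\le2J$ steps. With $\Lambda=N+Q+2V$, the iterate travels at most $\Lambda J$ in a round, and each tier changes by at most $\Lambda$. The number $\Lambda$ does not depend on $F$ or $J$.

*Step 2: failures are rare.* Given that a step contains a kick, it goes to an example with non-maximal $\pi$ with probability at most $k/F$. So the first kind of failure has probability at most $k(N+Q)/F$.

Each alert step contains a kick with probability at least $aF/(kJ)$. The expected number of alert steps in a round is thus at most $(N+Q)kJ/(aF)$. Since $A\ge\gamma^2J/(2V)$, Markov's inequality bounds the second kind of failure. From any state, the total failure probability is at most

$$
\phi=\frac{3k^3V(N+Q)}{aF}.
$$

*Step 3: a round that starts calm and does not fail lowers no tier.* Consider two successive calm states in such a round. They are separated by one calm step and a possibly empty alert run with fewer than $Q$ kicks. The iterate travels at most $(Q+3)J$ between them.

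Let $b_i\in J(W/2+W\mathbb Z)$ be the lower gate endpoint nearest to the margin of example $i$ in the first calm state. Number the kicks of the run from $0$. Let $h_i(s)$ be the value of $(m_i-b_i)/J$ at the beginning of the step containing kick $s$, and take the final value in the second calm state.

Since $|h_i|\le W/2+Q+3<W-D$, example $i$ is in a gate exactly when $0\le h_i<D$. Condition (a) of Lemma A.2 follows from the bound on old pushes at alert steps. Condition (b) holds because every kick goes to an example with maximal $\pi$.

An example that starts above $b_i$ starts at least $DJ$ above it. It therefore has $h_i(0)\ge D-3=H_1$, and by Lemma A.2 it ends at or above $b_i$. An example that starts below $b_i$ is too far from the preceding gate to reach it. In neither case does the tier decrease.

*Step 4: a lucky round raises every tier.* Let $\mathbf u=\sum_j\lambda_j\mathbf z_j$ be the minimum-norm point of the convex hull of the data. Then $\langle\mathbf u,\mathbf z_i\rangle\ge\|\mathbf u\|^2\ge\gamma^2$ for every $i$.

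Define indices $e_1,e_2,\dots$ by taking $e_s$ to be some $j$ used fewer than $s\lambda_j$ times so far. After $s$ choices, each count is at most $s\lambda_j+1$. The counts are therefore within $2k$ of $(s\lambda_j)_j$ in $\ell_1$ distance, and

$$
\sum_{r<s'\le s}\langle\mathbf z_{e_{s'}},\mathbf z_i\rangle\ge\gamma^2(s-r)-4k\qquad\text{for all }i\text{ and }r\le s.\tag{11}
$$

At a calm step, each example is kicked with probability $a/(nJ)$, whatever the past. So the kick outcomes of the successive calm steps of a round, continued by independent copies after the round ends, are i.i.d. Let $E$ be the event that the first $\lfloor J/V\rfloor$ outcomes contain at least $N$ kicks, and that the first $N$ kicks go to $e_1,\dots,e_N$ in order. Poisson approximation gives $\mathbb P(E)\ge2p$ for large $J$, where

$$
p=\tfrac13k^{-N}\,\mathbb P\bigl(\mathrm{Poisson}(a/V)\ge N\bigr)>0.
$$

The number $p$ does not depend on $F$ or $J$.

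Suppose the round starts calm, does not fail, and $E$ holds. No calm step is taken after $N$ kicks, so the round has at most $J/V$ calm steps and fewer than $J$ steps in total. It therefore ends with $N'\ge N$ kicks. Its calm kicks follow the sequence $(e_s)$, and its old pushes have total length at most $2J$.

Over any $W/2$ consecutive kicks, the iterate travels less than $(W-D)J$, so each example uses a single gate. By (11), the alert kicks among them satisfy the hypothesis of Lemma A.1 with $\rho=D+4k+2$. Hence there are fewer than $Q$ of them. The whole round thus has at most $4QN'/W\le\gamma^2N'/4$ alert kicks. By (11) again, every margin gains at least

$$
J\Bigl(\tfrac34\gamma^2N'-4k-\tfrac14\gamma^2N'-2\Bigr)\ge J(2W-4k-2)\ge WJ.
$$

So every tier increases.

*Step 5: positive drift.* Let $P_i$ be the tier of example $i$, minus $\Lambda+1$ if the state is alert. Over a round, $P_i$ changes by at most $2\Lambda+1$.

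A round that does not fail ends calm. If it starts alert, it raises $P_i$ by at least $1$. If it starts calm, it does not lower $P_i$, and on $E$ it raises $P_i$ by at least $1$. The conditional mean increment of $P_i$ is therefore at least $2p-(2\Lambda+2)\phi$.

Choose $F$ so that this is at least $p$. Then choose $J$ large enough for all the requirements above. At least $t/(2J)-1$ rounds are complete at time $t$, so Lemma B.3 and a union bound over $i$ give speed $pW/4$. ∎

**Proof of Theorem 3.5.** Start with the push $\alpha^{(1)}\equiv1$, which has speed $\bar c_1=1$ on $\mathcal D_1$. For $k\ge2$, obtain $\alpha^{(k)}$ from the bounded rule $\alpha^{(k-1)}$ by Lemma A.3, with $\epsilon=2^{-k}\min_{j<k}\bar c_j$. Let $\bar c_k\in(0,1]$ be a speed of $\alpha^{(k)}$ on $\mathcal D_k$, and take the times $t_k$ strictly increasing. The speed guaranteed on $\mathcal D_j$ never falls below $\bar c_j/2$, so the lemma applies at every stage.

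Let the seed $U=(U^{(k)})_{k\ge2}$ consist of independent uniform variables on $[0,1]$. The final rule is

$$
\alpha(m,U)=1+\sum_{k\ge2}J_k\,\mathbf 1\{U^{(k)}\le\pi_k(m)\}.
$$

Since $\pi_k\le2^{-k}$, the sum is almost surely finite for all $m$ simultaneously.

Fix a dataset in $\mathcal D_j$, and run all the rules from $\mathbf 0$ with the same indices and seeds. By Lemma A.3(i), Lemma A.3(ii) and Borel–Cantelli, almost surely the following two facts hold for all large $k$:

- the trajectory of $\alpha^{(k)}$ receives no stage-$k$ kick in its first $t_k$ steps;
- it satisfies $\mu(t)\ge\bar c_jt/2$ for all $t\ge t_k$.

For such $k$, the first fact, applied to all later stages, shows that the trajectories of $\alpha$ and $\alpha^{(k)}$ agree up to time $t_{k+1}$. The second fact then gives $\mu(t)\ge\bar c_jt/2$ under $\alpha$ for $t_k\le t\le t_{k+1}$. These intervals cover all large $t$. By (1), the theorem holds with $c(n,\gamma)=\bar c_j/2$, where $j=\max\{n,\lceil1/\gamma\rceil\}$. ∎

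## B Results Adapted from Prior Works

The following tools are standard, and we include proofs for completeness. The first two use the notation of Appendix A.1.

**Lemma B.1** (cf. Taylor and Bach, 2019). *Inequality (5) holds for every $t\ge1$.*

*Proof.* Since $g$ is nonincreasing and $1$-Lipschitz, $\mathbf d_{s+1}=(\mathbf I-\mathbf A_s)\mathbf d_s$ for a symmetric matrix with $\mathbf 0\preceq\mathbf A_s\preceq\mathbf I$. Hence $\|\mathbf d_{s+1}\|^2\le\langle\mathbf d_{s+1},\mathbf d_s\rangle\le\|\mathbf d_s\|^2$. By concavity, $\Psi(\bar{\mathbf w}_{s+1})-\Psi(\bar{\mathbf w}_s)\ge\langle\mathbf d_{s+1},\mathbf d_s\rangle$. So for $1\le s\le t$,

$$
\Psi(\bar{\mathbf w}_t)\ge\Psi(\bar{\mathbf w}_s)+(t-s)\|\mathbf d_t\|^2.
$$

By $1$-smoothness, concavity and $\Psi(\mathbf 0)=0$,

$$
\Psi(\bar{\mathbf w}_s)\ge\Psi(\bar{\mathbf w}_{s-1})+\tfrac12\|\mathbf d_{s-1}\|^2\ge\langle\mathbf d_{s-1},\bar{\mathbf w}_{s-1}\rangle+\tfrac12\|\mathbf d_{s-1}\|^2=\tfrac12\bigl(\|\bar{\mathbf w}_s\|^2-\|\bar{\mathbf w}_{s-1}\|^2\bigr).
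$$

Combine the two displays and average over $s=1,\dots,t$. ∎

**Lemma B.2** (cf. Hardt et al., 2016). *Inequality (6) holds for every $t\ge1$.*

*Proof.* Each map $\mathbf w\mapsto\mathbf w+g(\langle\mathbf w,\mathbf z_i\rangle)\mathbf z_i$ is nonexpansive, and so is their average. An SGD step applies the average map and adds centered noise with second moment at most $1$. Hence $\mathbb E\|\mathbf w_t-\bar{\mathbf w}_t\|^2\le t$.

By nonexpansiveness, changing one sampled index changes $\mathbf w_t$ by at most $2$. McDiarmid's (1989) inequality states that a function of $t$ independent variables with differences bounded by $2$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2t)}$. Apply it to $\|\mathbf w_t-\bar{\mathbf w}_t\|$. ∎

**Lemma B.3.** *Let $(\Delta_b)_{b\ge1}$ be adapted, with $|\Delta_b|\le\Lambda$ and conditional means at least $\nu>0$. For every $x\ge0$, with probability at least $1-e^{-\nu x/\Lambda^2}$,*
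$$
\sum_{s\le b}\Delta_s\ge\frac{\nu b}2-x\qquad\text{for all }b.
$$

*Proof.* Put $\lambda=\nu/\Lambda^2$. By Hoeffding's lemma, $\exp\bigl(-\lambda\sum_{s\le b}(\Delta_s-\nu/2)\bigr)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it exceeds $e^{\lambda x}$ at some time with probability at most $e^{-\lambda x}$. ∎
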